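# Learned Compressive Sensing of Sparse Signals: Sample Complexity Linear in the Number of Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative soft-thresholding algorithm (ISTA) can be unfolded into a neural network whose weights form an orthogonal dictionary of $\mathbb R^N$. The known generalization bound for these networks counts parameters and requires about $N^2$ training signals. Behboodi, Rauhut and Schnoor asked whether sparse data allow a better bound. We show that the sample complexity is then of order $N$. For every bounded distribution of signals that are $s$-sparse in an unknown orthonormal basis, a sufficiently deep thresholding network learned from $m$ examples reconstructs new signals from $O(s\log(eN/s))$ Gaussian measurements with risk $O((N/m)\log^2(em/N))$. No method using at most $N/2$ measurements improves on the order $N/m$. The result extends to approximately sparse signals and yields a margin bound for end-to-end training. We then treat arbitrary overcomplete dictionaries with $K$ atoms. The minimax probability that exact recovery from $n$ Gaussian measurements fails is $\min\{1,Kn/((n-s)m)\}$, up to a factor of 48. A stable version holds with logarithmic losses.

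## 1 Introduction

Compressive sensing recovers a signal from few linear measurements, provided that a dictionary in which it is sparse is known. Often one has example signals instead. A popular approach unfolds a reconstruction algorithm into a neural network and learns the dictionary as its weights [11, 3]. One then needs to know how many examples this takes.

Behboodi, Rauhut and Schnoor [3] studied this question for ISTA with an orthogonal dictionary. With $n$ measurements, $L$ layers and $m$ examples in $\mathbb R^N$, their bound on the generalization error has order
$$\sqrt{N(N+n)\log(L)/m}. \tag{1}$$
It is informative once $m$ exceeds the number of entries of the dictionary. They asked whether it can be improved for distributions of sparse vectors. They also observed that additional measurements help in experiments, whereas (1) grows with $n$.

We show that for sparse data the sample complexity is governed by the number of atoms. The rate $N/\sqrt m$ is replaced by $N/m$, up to logarithms, and this rate is optimal. The statistical error grows neither with $L$ nor with $n$. The supports and coefficients may have any distribution, so the dictionary need not be identifiable.

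The reason is that sparsity can be tested with a few random linear functionals. Composing a functional with a dictionary gives another functional, which has only $N$ parameters. For overcomplete dictionaries we use a different argument. After a random projection to $\mathbb R^n$, a dictionary has $nK$ parameters, and each signal that could not have been anticipated determines $n-s$ of them.

Section 2 describes the learning problem and earlier work, and Section 3 collects the results that we quote. Section 4 states and proves the bounds for thresholding networks. Section 5 treats overcomplete dictionaries.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_0$ for the number of nonzero entries of $z$. The error of best $s$-term approximation is $e_s(z)_p=\min_{\|v\|_0\le s}\|z-v\|_p$. For a matrix $D$, let $\Sigma_s(D)=\{Dz:\|z\|_0\le s\}$. A *Gaussian matrix* in $\mathbb R^{n\times N}$ has independent $\mathcal N(0,1/n)$ entries. The letters $C,c$ denote positive absolute constants that may change from line to line.

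The training signals $x_1,\dots,x_m$ and the test signal $x$ are independent with a common unknown distribution. We write $P,E$ for probability and expectation over $x$, and $\hat P,\hat E$ for their empirical versions. The symbols $\mathbb P,\mathbb E$ are used for other or joint randomness. For $m\ge N$ and $\delta\in(0,1)$, put
$$\Delta=\frac{N\log^2(em/N)+\log(2/\delta)}{m}.$$

## 2 Deep Learning and Sparse Recovery

### 2.1 Thresholding Networks with a Learned Dictionary

We use the architecture of [3]. Let $A\in\mathbb R^{n\times N}$, let $\lambda>0$, and let $\tau>0$ satisfy $\tau\|A\|^2\le1$. Given $\Phi\in O(N)$ and $y=Ax$, the layers compute
$$z^0=0,\qquad z^{l+1}=S_{\tau\lambda}\big(z^l+\tau(A\Phi)^\top(y-A\Phi z^l)\big),$$
where $S_\theta(a)=\operatorname{sign}(a)\max\{|a|-\theta,0\}$ acts entrywise. The output is $h_\Phi(y)=\sigma(\Phi z^L)$, with $\sigma$ the projection onto the Euclidean ball of radius $B$.

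In all statements about networks we assume $\|x\|\le B$ almost surely. The loss and the risk of a decoder $h$ are
$$\ell(h,x)=\|h(Ax)-x\|,\qquad \mathcal L(h)=E\,\ell(h,x).$$
We measure how well $\Phi$ represents a signal by
$$\rho_s(\Phi,x)=\min\{B,\ e_s(\Phi^\top x)_1/\sqrt s\}.$$
Up to a constant, this is the error that compressive sensing guarantees when $\Phi$ is known [10].

### 2.2 Known Sample Complexity Bounds

The bound (1) was extended to general weight sharing in [20], again in terms of the number of parameters. See [7] for a recent survey. For dictionaries with $K$ atoms, the distribution-free bounds of [23, 12] require about $NK$ samples, and the dimension-free bound of [17] requires about $K^2$. Nearly linear dependence on $K$ is known for $K$-means clustering [9]. These results control an additive generalization error. Ours allow a constant factor in the approximation error and some slack in the sparsity.

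Sample sizes of order $N\log N$ are known for identifying a basis under random models with independent coefficients [13, 22, 1, 5]. Without such models, efficient algorithms with polynomially longer codes appear in [14, 4]. Sitharam, Tarifi and Wang [21] determine how many generic points a dictionary can represent sparsely. Their parameter count also underlies our lower bound in Section 5.1.

Several ingredients of our proofs come from elsewhere. Lemma 1 combines Indyk's stable sketches [15] with subsampling, as in the tail estimation of Nakos and Song [18]. The passage from random tests to a uniform bound follows the voting argument of Schapire, Freund, Bartlett and Lee [19]. Section 5 adapts halving and multiplicative reweighting from online learning [16]. It also uses the principle that a signal from a set of dimension less than $n$ is almost surely determined by $n$ random measurements; compare [24].

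## 3 Tools from Statistical Learning and Compressive Sensing

### 3.1 Relative Deviation Bounds

The following is a consequence of the relative Vapnik–Chervonenkis inequality [6, Theorem 5.1].

**Theorem 1.** *Suppose a class $\mathcal G$ of sets induces at most $\Pi$ subsets on any $2m$ points. With probability at least $1-\delta$, every $G\in\mathcal G$ satisfies*
$$P(G)\le2\hat P(G)+4\,\frac{\log\Pi+\log(4/\delta)}m.$$

### 3.2 Recovery Estimates

For $4s\le N$, call $\Phi\in O(N)$ *$s$-admissible* if $A\Phi$ has the restricted isometry property
$$\tfrac12\|v\|^2\le\|A\Phi v\|^2\le\tfrac32\|v\|^2\qquad\text{whenever }\|v\|_0\le4s.$$
This forces $\|A\|^2\ge1/2$, and hence $\tau\le2$. By [10, Theorems 4.25 and 6.13], there are absolute constants $C_1,C_2$ such that admissibility implies
$$\|v-u\|\le\frac{C_1}{\sqrt s}\big(\|v\|_1-\|u\|_1+2e_{2s}(u)_1\big)+C_2\|A\Phi(v-u)\| \tag{2}$$
for all $u,v\in\mathbb R^N$. If $A$ is Gaussian, a fixed $\Phi$ is $s$-admissible with probability at least $1-\delta$, provided that [10, Theorem 9.2]
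$$n\ge C\big(s\log(eN/s)+\log(2/\delta)\big). \tag{3}$$

Finally, let $F(v)=\frac12\|A\Phi v-y\|^2+\lambda\|v\|_1$. By [2, Lemma 2.3], the ISTA iterates satisfy
$$F(z^{l+1})-F(u)\le\frac{\|z^l-u\|^2-\|z^{l+1}-u\|^2}{2\tau}\qquad\text{for every }u. \tag{4}$$

## 4 Generalization of Thresholding Networks on Sparse Data

We first state the result for Gaussian measurements. A version that is uniform over measurement matrices and admissible dictionaries follows in Section 4.4.

**Theorem 2.**

*(i) Let $m\ge N\ge4s$. Let $A$ be Gaussian, independent of the signals, with $n$ satisfying (3). Let $\hat\Phi$ minimize $\hat E\rho_s(\Phi,x)$ over $O(N)$, and take $\lambda=B/\sqrt{\tau sL}$. For every signal distribution, with probability at least $1-3\delta$,*
$$\mathcal L(h_{\hat\Phi})\le C\left(\min_{\Phi\in O(N)}E\rho_s(\Phi,x)+\frac{B}{\sqrt{\tau L}}+B\,\frac{N\log^2(em/N)+\log(2/\delta)}m\right). \tag{5}$$

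*(ii) Let $n\le N/2$. Consider any rule, possibly randomized, that selects a matrix $A\in\mathbb R^{n\times N}$ and a decoder $h$ from $m$ examples. There is a distribution of signals that are 1-sparse in an orthonormal basis for which*
$$\mathbb E\,\mathcal L(h)\ge\frac B{100}\min\{1,N/m\}.$$

The first term in (5) is the usual recovery guarantee for the best basis, and it vanishes for sparse signals. The second tends to zero with depth. For sparse signals, therefore, $O((N/\varepsilon)\log^2(e/\varepsilon))$ examples give risk $\varepsilon B$ at fixed confidence. For small $\varepsilon$, $\Omega(N/\varepsilon)$ examples are necessary.

### 4.1 A Random Test for Sparsity

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. For all $K,s\in\mathbb N$, $p\in\{1,2\}$ and $t>0$, there is a random vector $\zeta\in\mathbb R^K$ such that, for every $z\in\mathbb R^K$,*
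$$e_s(z)_p\le t\ \Longrightarrow\ \mathbb P(|\langle\zeta,z\rangle|\le1)\ge\tfrac5{12},$$
$$e_{2s}(z)_p>C_0t\ \Longrightarrow\ \mathbb P(|\langle\zeta,z\rangle|\le1)\le\tfrac7{24}.$$

*Proof.* Put $q=1-2^{-1/s}$, $\beta=1/24$ and $C_0=8\beta^{-3}$. By rescaling $\zeta$, it suffices to treat $t^p=\beta^{p+1}/q$.

Let $\zeta_j=b_j\xi_j$ with all variables independent. Here $b_j$ is Bernoulli with mean $q$, and $\xi_j$ is standard Cauchy if $p=1$ and standard normal if $p=2$. Conditionally on $b$, the variable $\langle\zeta,z\rangle$ has the law of $V^{1/p}\xi_1$, where
$$V=\sum_jb_j|z_j|^p.$$
In both cases $\mathbb P(|\xi_1|>1/\beta)\le\beta$ and $\mathbb P(|\xi_1|\le\beta)\le\beta$.

Suppose $e_s(z)_p\le t$. With probability at least $(1-q)^s=1/2$, none of the $s$ largest entries of $z$ is selected. The other entries contribute at most $qt^p=\beta^{p+1}$ to the mean of $V$. Markov's inequality gives $\mathbb P(V\le\beta^p)\ge1/2-\beta$. The probability in question is thus at least $1/2-2\beta=5/12$.

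Now suppose $e_{2s}(z)_p>C_0t$, and put $H=\beta^{-p}$. We claim that $\mathbb P(V<H)\le1/4$. If at least $2s$ entries satisfy $|z_j|^p\ge H$, this follows from $(1-q)^{2s}=1/4$. Otherwise, all entries outside the $2s$ largest satisfy $|z_j|^p<H$. Their contribution to $V$ has mean $\mu>C_0^p\beta^{p+1}\ge8H$ and variance at most $H\mu$. Chebyshev's inequality gives
$$\mathbb P(V<H)\le\frac{H\mu}{(\mu-H)^2}\le\frac8{49}<\frac14.$$
If $V\ge H$, then $V^{1/p}|\xi_1|\le1$ requires $|\xi_1|\le\beta$. The total probability is at most $1/4+\beta=7/24$. ∎

### 4.2 Generalization of Sparsity

The next theorem is the central step. It assumes no bound on the signals and no condition on the matrix $W$.

**Theorem 3.** *Consider any distribution on $\mathbb R^N$, and let $m\ge N$. With probability at least $1-\delta$,*
$$P\big(e_{2s}(Wx)_p>C_0t\big)\le2\hat P\big(e_s(Wx)_p>t\big)+C\Delta \tag{6}$$
*holds simultaneously for all $K,s\in\mathbb N$, $W\in\mathbb R^{K\times N}$, $t\ge0$ and $p\in\{1,2\}$.*

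*Proof.* Let $T=\lceil128\log(em/N)\rceil$. For $w=(w_1,\dots,w_T)\in(\mathbb R^N)^T$, define
$$G_w=\Big\{x:\ \#\{l:|\langle w_l,x\rangle|\le1\}<\tfrac{17}{48}T\Big\}.$$
Halfspaces have VC dimension $N+1\le2N$. By Sauer's lemma they induce at most $(em/N)^{2N}$ subsets on $2m$ points. Each $G_w$ is a fixed Boolean combination of $2T$ halfspaces, so Theorem 1 applies with $\Pi=(em/N)^{4NT}$. With probability at least $1-\delta$,
$$P(G_w)\le2\hat P(G_w)+C\Delta\qquad\text{for all }w. \tag{7}$$

Fix a sample satisfying (7), and then fix any $W,s,p$ and $t>0$. Draw independent copies $\zeta_1,\dots,\zeta_T$ of the vector from Lemma 1, and set $w_l=W^\top\zeta_l$. Then $\langle w_l,x\rangle=\langle\zeta_l,Wx\rangle$.

Both $5/12$ and $7/24$ are at distance $1/16$ from $17/48$. With $\gamma=e^{-T/128}\le N/m$, Hoeffding's inequality gives, for every $x$,
$$\mathbf 1\{e_{2s}(Wx)_p>C_0t\}-\gamma\ \le\ \mathbb P_\zeta(x\in G_w)\ \le\ \mathbf 1\{e_s(Wx)_p>t\}+\gamma.$$
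Averaging (7) over the $\zeta_l$ proves (6), since $3\gamma\le3\Delta$. The case $t=0$ follows by letting $t\downarrow0$. ∎

In particular, every basis that makes the training signals $s$-sparse makes a new signal $2s$-sparse with probability at least $1-C\Delta$. This includes arbitrarily ill-conditioned bases. The theorem also covers analysis operators of any redundancy.

**Remark 1.** Some slack in the sparsity is necessary. Take $\lfloor N/(s+1)\rfloor$ orthogonal blocks of dimension $s+1\le N$, and let $x$ be standard Gaussian in a uniformly chosen block. Choose an orthonormal basis of each block one vector at a time. The $j$th vector can be made orthogonal to any $s+1-j$ given points, so any $s(s+1)/2$ points of a block can be made $s$-sparse.

If $m\le Ns/32$, Markov's inequality shows that a given example lies in an overfull block with probability at most $1/8$. With probability at least $1/2$, three quarters of the sample are then $s$-sparse in a basis in which a new signal is almost surely not $s$-sparse.

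### 4.3 Sparsity and Reconstruction Error

We show that sparsity implies a small reconstruction error, and conversely. Fix an $s$-admissible $\Phi$ and a signal $x$. Write
$$M=A\Phi,\qquad z=\Phi^\top x,\qquad r=\|M(z^L-z)\|.$$
Since $\sigma$ projects onto a ball containing $x$,
$$\ell(h_\Phi,x)\le\min\{2B,\|z^L-z\|\}. \tag{8}$$

Taking $u=z^l$ in (4) shows that $F(z^l)$ is nonincreasing and that $\sum_l\|z^{l+1}-z^l\|^2\le2\tau F(0)\le B^2$. The layer map is nonexpansive, so the increments are nonincreasing in norm. Hence
$$\|z^L-z^{L-1}\|\le B/\sqrt L. \tag{9}$$
Summing (4) for a fixed $u$ with $\|u\|\le B$ gives
$$r^2+2\lambda\big(\|z^L\|_1-\|u\|_1\big)\le\|M(u-z)\|^2+\frac{B^2}{\tau L}. \tag{10}$$

**Lemma 2.** *For every $u$ with $\|u\|\le B$,*
$$\|z^L-u\|\le C\left(\frac{e_{2s}(u)_1}{\sqrt s}+\lambda\sqrt s+\frac{\|M(u-z)\|^2+B^2/(\tau L)}{\lambda\sqrt s}\right).$$

*Proof.* Put $a=\|M(u-z)\|$. Inserting (10) into (2), with $v=z^L$, yields
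$$\|z^L-u\|\le\frac{C_1}{\sqrt s}\left(2e_{2s}(u)_1+\frac{a^2+B^2/(\tau L)-r^2}{2\lambda}\right)+C_2(r+a).$$
The two terms involving $r$ sum to at most $C_2^2\lambda\sqrt s/(2C_1)$. Finally, $a\le\lambda\sqrt s+a^2/(\lambda\sqrt s)$. ∎

**Lemma 3.** *Assume $\tau\lambda\sqrt{sL}\ge8B$, and put $\theta=\lambda\sqrt s/(2\|A\|)$.*

*(a) If $\ell(h_\Phi,x)\le\theta$, then $e_s(z)_2\le\theta$.*

*(b) If $e_{2s}(z)_2\le C_0\theta$, then $\ell(h_\Phi,x)\le C\lambda\sqrt s$.*

*Proof.* Since $\tau\le2$, the assumption gives $B/\sqrt{\tau L}\le(\sqrt2/8)\lambda\sqrt s$.

(a) Let $v=\sigma(z^L)$. Then $\|v-z\|=\ell(h_\Phi,x)\le\theta$ and $\|v\|_1\le\|z^L\|_1$. Taking $u=v$ in (10) gives
$$r\le\|A\|\theta+B/\sqrt{\tau L}\le0.68\,\lambda\sqrt s.$$
Suppose that the support of $z^L$ contains a set $J$ of size $s$. For $j\in J$, the definition of the last layer gives
$$\tau\lambda\operatorname{sign}(z^L_j)=\big[(I-\tau M^\top M)(z^{L-1}-z^L)+\tau M^\top M(z-z^L)\big]_j.$$
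The submatrix of $M$ with columns in $J$ has norm at most $\sqrt{3/2}$. Taking norms over $J$ and using (9), we obtain
$$\lambda\sqrt s\le\frac B{\tau\sqrt L}+\sqrt{3/2}\;r\le0.96\,\lambda\sqrt s,$$
a contradiction. Thus $z^L$, and hence $v$, is $s$-sparse. This proves (a).

(b) Let $u$ be a best $2s$-term approximation of $z$. Then $\|u\|\le B$, $\|u-z\|\le C_0\lambda\sqrt s$ and $\|M(u-z)\|\le C_0\lambda\sqrt s$. Apply Lemma 2 and (8). ∎

### 4.4 Main Result

**Theorem 4.** *Let $m\ge N$. With probability at least $1-\delta$, the following hold simultaneously for all $A,\tau,\lambda,L,s$ and all $s$-admissible $\Phi$.*

*(a) The risk satisfies*
$$\mathcal L(h_\Phi)\le C\left(\hat E\rho_s(\Phi,x)+\lambda\sqrt s+\frac{B^2}{\tau\lambda\sqrt s\,L}+B\Delta\right).$$

*(b) If $\tau\lambda\sqrt{sL}\ge8B$, then*
$$P\big(\ell(h_\Phi,x)>C\lambda\sqrt s\big)\le2\hat P\left(\ell(h_\Phi,x)>\frac{\lambda\sqrt s}{2\|A\|}\right)+C\Delta.$$

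*Proof.* Work on the event of Theorem 3. Take $W=\Phi^\top/\sqrt s$ and $p=1$, and integrate (6) over $t\in[0,B]$. This gives
$$E\min\left\{B,\frac{e_{2s}(\Phi^\top x)_1}{C_0\sqrt s}\right\}\le2\hat E\rho_s(\Phi,x)+CB\Delta.$$
Together with (8) and Lemma 2 for $u=z$, this proves (a).

For (b), use (6) with $W=\Phi^\top$, $p=2$ and $t=\theta$. By Lemma 3(b), the event $\ell(h_\Phi,x)>C\lambda\sqrt s$ implies $e_{2s}(z)_2>C_0\theta$. By Lemma 3(a), the event $e_s(z)_2>\theta$ implies $\ell(h_\Phi,x)>\theta$. ∎

*Proof of Theorem 2(i).* The dictionary $\hat\Phi$ is a function of the sample alone. By (3), it is $s$-admissible with probability at least $1-\delta$. Let $\Phi^*$ minimize $E\rho_s(\Phi,x)$. Bernstein's inequality gives, with probability at least $1-\delta$,
$$\hat E\rho_s(\hat\Phi,x)\le\hat E\rho_s(\Phi^*,x)\le2E\rho_s(\Phi^*,x)+CB\log(2/\delta)/m.$$
Insert this and the value of $\lambda$ into Theorem 4(a). ∎

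Part (b) of Theorem 4 is a margin bound for the network's own reconstruction loss. It applies to end-to-end training, even if $A,\tau,\lambda$ and $L$ are learned too. For Gaussian matrices $\|A\|\approx1+\sqrt{N/n}$, so the gap between its two error levels narrows as measurements are added.

**Corollary 1.** *Suppose the signals are $s_0$-sparse in some $s$-admissible basis, where $s\ge C\|A\|^2s_0$ and $\tau\lambda\sqrt{s_0L}\ge8B$. Let $\hat\Phi$ minimize $\max_i\ell(h_\Phi,x_i)$ over the $s$-admissible dictionaries. With probability at least $1-\delta$,*
$$\mathcal L(h_{\hat\Phi})\le C(\lambda\sqrt s+B\Delta).$$

*Proof.* Apply Lemma 2 to the true basis, with $s_0$ in place of $s$ and $u=z$. Its loss on every signal is at most $C\lambda\sqrt{s_0}\le\lambda\sqrt s/(2\|A\|)$. The empirical term in Theorem 4(b) therefore vanishes for $\hat\Phi$. Now use $\ell\le2B$. ∎

### 4.5 The Lower Bound

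*Proof of Theorem 2(ii).* Draw $\Phi$ from the Haar measure, and put $\pi=\min\{1,N/(8m)\}$. With probability $\pi$, let the signal be $B$ times a uniformly chosen column of $\Phi$. Otherwise let it be zero.

With probability at least $1/2$, at most $N/4$ columns occur in the sample. Condition on such a sample, on its column indices, and on $A$ and $h$. With probability at least $3\pi/4$, the test signal comes from an unseen column. It is then uniform on the sphere of radius $B$ in the orthogonal complement $U$ of the observed columns.

Let $Q$ be the orthogonal projection onto $U\cap\ker A$. This space has dimension at least $3N/4-n\ge N/4$. The signals $x$ and $x-2Qx$ have the same conditional law and the same measurements. By the triangle inequality, the conditional expected loss is at least
$$\mathbb E\|Qx\|\ge\mathbb E\|Qx\|^2/B\ge B/4.$$
The risk averaged over $\Phi$ is thus at least $3\pi B/32\ge(B/100)\min\{1,N/m\}$. Some fixed $\Phi$ attains this bound. ∎

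## 5 Sparse Recovery with Overcomplete Dictionaries

For $D\in\mathbb R^{N\times K}$ with $K>N$, the sparse coefficients are in general not a linear function of the signal, so Theorem 3 does not apply. Nevertheless, the sample complexity is linear in $K$.

In this section a *decoder* is any measurable, possibly randomized rule that computes $\hat x$ from $x_1,\dots,x_m$, $A$ and $Ax$. The matrix $A$ is Gaussian and independent of the signals. We make no incoherence or restricted isometry assumption on $D$.

### 5.1 Exact Recovery

Let $p^*=\inf\sup\mathbb P(\hat x\ne x)$. The infimum is over decoders. The supremum is over all $D\in\mathbb R^{N\times K}$ and all distributions on $\Sigma_s(D)$.

**Theorem 5.** *For $1\le s<n<\min\{N,K\}$ and $m\ge1$,*
$$\frac1{48}\min\left\{1,\frac{Kn}{(n-s)m}\right\}\le p^*\le\min\left\{1,\frac{Kn}{(n-s)m}\right\}.$$

With $n=s+1$ measurements, a small failure probability $\varepsilon$ takes order $Ks/\varepsilon$ examples. With $n=2s$, already $2K/\varepsilon$ examples suffice, in any ambient dimension.

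We use the following standard facts about semialgebraic sets [8], with $\dim\emptyset=-\infty$.

- Sets defined from semialgebraic sets by quantifiers or by conditions on fibre dimensions are semialgebraic.
- If all fibres of a semialgebraic surjection onto $Y$ have dimension at most $d$, its domain has dimension at most $\dim Y+d$. The same holds with "at least" in both places.
- A semialgebraic set is a finite union of $C^1$ manifolds. Its dimension equals its Hausdorff dimension, and its boundary has measure zero.

*Proof of the upper bound.* Fix $x_1,\dots,x_{m+1}\in\Sigma_s(D)$.

*Step 1: prediction after projection.* For $G\in\mathbb R^{n\times N}$, consider the projected dictionaries consistent with the first $k$ signals,
$$V_k(G)=\{Y\in\mathbb R^{n\times K}:Gx_1,\dots,Gx_k\in\Sigma_s(Y)\}.$$
This set contains $GD$. Define
$$Q_k(G)=\big\{u\in\mathbb R^n:\ \dim\{Y\in V_k(G):u\in\Sigma_s(Y)\}>\dim V_k(G)-(n-s)\big\}.$$
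The set of pairs $(Y,u)$ with $Y\in V_k(G)$ and $u\in\Sigma_s(Y)$ has dimension at most $\dim V_k(G)+s$. Its fibres over $Q_k(G)$ are nonempty and have dimension at least $\dim V_k(G)-(n-s)+1$. Therefore
$$\dim Q_k(G)\le n-1. \tag{11}$$
If $Gx_{k+1}\notin Q_k(G)$, then $\dim V_{k+1}(G)\le\dim V_k(G)-(n-s)$. These dimensions are nonincreasing and lie between $0$ and $nK$. Hence
$$\#\{0\le k\le m:Gx_{k+1}\notin Q_k(G)\}\le\frac{nK}{n-s}. \tag{12}$$

*Step 2: lifting to $\mathbb R^N$.* Define the semialgebraic set
$$X_k(G)=\{v\in\mathbb R^N:G'v\in Q_k(G')\text{ for all }G'\text{ in some neighbourhood of }G\}.$$
We claim that $\dim X_k(G)\le n-1$. This set is the countable union of the semialgebraic sets $X^j$ obtained by using the ball of radius $1/j$ as the neighbourhood. Suppose some $X^j$ contained an $n$-dimensional manifold. We could choose $G'$ in that ball to be injective on one of its tangent spaces. By the inverse function theorem, $G'X^j\subset Q_k(G')$ would have an interior point, contrary to (11). This proves the claim.

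The set $\{G:Gx_{k+1}\in Q_k(G)\}$ is semialgebraic, so its boundary has measure zero. For almost every $G$, therefore, $Gx_{k+1}\in Q_k(G)$ implies $x_{k+1}\in X_k(G)$.

*Step 3: decoding.* The decoder draws an independent Gaussian $G$ and a uniform $k\in\{0,\dots,m\}$. If exactly one $v\in X_k(G)$ satisfies $Av=Ax$, it returns $v$. Otherwise it returns zero. This rule is semialgebraic, hence measurable.

For fixed $x$ and $X_k(G)$, consider the pairs $(v,A)$ with $v\in X_k(G)\setminus\{x\}$ and $A(v-x)=0$. They form a set of dimension at most $(n-1)+n(N-1)<nN$. Almost no $A$ occurs in such a pair, so decoding almost surely succeeds when $x\in X_k(G)$.

Finally, $(x_1,\dots,x_k,x)$ has the law of $(x_1,\dots,x_{k+1})$. By (12) and Step 2,
$$\mathbb P(\hat x\ne x)\le\frac1{m+1}\sum_{k=0}^m\mathbb P\big(x_{k+1}\notin X_k(G)\big)\le\frac{nK}{(n-s)(m+1)}.\qquad∎$$

*Proof of the lower bound.* Put $d=n+1$, $r=d-s$ and $g=\lfloor d/r\rfloor$. Take $g$ groups of $s$ independent standard Gaussian vectors in $\mathbb R^d$. The orthogonal complements of the groups are independent, uniformly distributed subspaces of dimension $r$. Since $gr\le d$, their sum is almost surely direct.

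Use bases of these subspaces as rows of a matrix, and complete it to an invertible $W\in\mathbb R^{d\times d}$. Each of the $gs$ vectors is annihilated by $r$ rows, so it belongs to $\Sigma_s(W^{-1})$. Alternatively, any $d$ vectors can serve as their own atoms. Thus $d$ atoms almost surely represent
$$\max\{d,gs\}\ge\frac dr\max\{r,s/2\}\ge\frac{d^2}{3r}$$
independent Gaussian vectors $s$-sparsely.

Concatenate $\lfloor K/d\rfloor$ such dictionaries, pad with zero columns, and embed $\mathbb R^d$ in $\mathbb R^N$. We obtain independent Gaussian vectors $v_1,\dots,v_J$ that almost surely lie in one set $\Sigma_s(D)$, where
$$J\ge\frac{Kd}{6r}\ge\frac{Kn}{12(n-s)}.$$

Put $\pi=\min\{1,J/(2m)\}$. Give each $v_j$ probability $\pi/J$, and put the remaining mass at zero. The test signal is an unseen $v_j$ with probability $\pi(1-\pi/J)^m\ge\pi/2$. On this event, its law given the sample, $A$ and $Ax$ has no atoms, because $\ker A$ meets $\mathbb R^d$ nontrivially. Every decoder then fails almost surely. Averaging over the $v_j$ gives $p^*\ge\pi/2$, as required. ∎

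### 5.2 Stable Recovery

Replacing dimensions by weights makes the argument robust to approximation errors and outliers.

**Theorem 6.** *Let $1\le s\le K$ and $0<\eta\le R$, and put $Z=\{z\in\mathbb R^K:\|z\|_0\le s,\ \|z\|_1\le R\}$. Suppose that*
$$n\ge Cs\log\frac{eKR}{s\eta}.$$
*There is a decoder such that, for every distribution on $\mathbb R^N$ and every $D\in\mathbb R^{N\times K}$ with columns of norm at most one,*
$$\mathbb P(\|\hat x-x\|>96\eta)\le4P\big(\operatorname{dist}(x,DZ)>\eta\big)+C\,\frac{K\log(eR/\eta)}m+Ce^{-cn}.$$

*Proof.* Chernoff's bound gives, for a Gaussian $G$ and a fixed vector $v$,
$$\mathbb P\big(\tfrac12\|v\|\le\|Gv\|\le2\|v\|\big)\ge1-2e^{-n/4}. \tag{13}$$
Let $Z'\subset Z$ be an $\eta$-net in $\ell_1$ with at most $\binom Ks(1+2R/\eta)^s$ points. Put $\alpha=n/20$. The assumption on $n$ ensures $\alpha\ge5$ and $\max\{|Z'|,K\}\le e^\alpha$.

Let $\mathcal Y$ consist of the $n\times K$ matrices whose columns lie in an $(\eta/R)$-net of the ball of radius two. We can arrange that
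$$\log|\mathcal Y|\le nK\log(1+4R/\eta).$$
Say that $Y\in\mathcal Y$ *explains* $u$ if $\|u-Yz\|<6\eta$ for some $z\in Z'$.

*Step 1: prediction after projection.* For each $G$, process signals $x_1,\dots,x_{m+1}$ in order, starting with weight one on every $Y\in\mathcal Y$. After $k$ signals, let $Q_k(G)$ be the set of $u$ whose explaining matrices carry at least a fraction $e^{-\alpha}$ of the total weight.

Call $k$ a *miss* if $Gx_{k+1}\notin Q_k(G)$. At a miss, multiply the weight of every matrix explaining $Gx_{k+1}$ by $e^\alpha$. This at most doubles the total weight. At other steps leave the weights unchanged.

If $\operatorname{dist}(x_{k+1},DZ)\le\eta$, choose $z_k\in Z'$, independently of $G$, with $\|x_{k+1}-Dz_k\|\le2\eta$. Call such an index *good* if $G$ expands $x_{k+1}-Dz_k$ and every column of $D$ by a factor of at most two. Let $Y^*\in\mathcal Y$ be columnwise closest to $GD$. At a good index,
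$$\|Gx_{k+1}-Y^*z_k\|\le4\eta+(\eta/R)\|z_k\|_1\le5\eta,$$
so $Y^*$ explains $Gx_{k+1}$.

Let $a$ count the good misses and $b$ the other misses. Comparing the weight of $Y^*$ with the total weight gives $e^{\alpha a}\le|\mathcal Y|2^{a+b}$. Hence $a\le2\alpha^{-1}\log|\mathcal Y|+b$, and
$$a+b\le40K\log(1+4R/\eta)+2b. \tag{14}$$
For independent signals and Gaussian $G$, (13) gives
$$\mathbb E\,b\le(m+1)\big(P(\operatorname{dist}(x,DZ)>\eta)+2(K+1)e^{-n/4}\big). \tag{15}$$

*Step 2: lifting to $\mathbb R^N$.* Define
$$X_k=\{v:\mathbb P_G(Gv\in Q_k(G))>1/2\}.$$
This set depends only on $x_1,\dots,x_k$. If $x_{k+1}\notin X_k$, then $k$ is a miss with probability at least $1/2$ over $G$. Therefore
$$\sum_{k=0}^m\mathbb P(x_{k+1}\notin X_k)\le2\,\mathbb E(a+b). \tag{16}$$

Suppose $X_k$ contained $J=\lceil4e^{2\alpha}\rceil$ points at mutual distances at least $24\eta$. By (13), their images under $G$ have mutual distances at least $12\eta$, except with probability $J^2e^{-n/4}\le25e^{-\alpha}\le1/4$. When they are so separated, each $Y$ explains at most $|Z'|\le e^\alpha$ of them. Summing the weights shows that at most $e^{2\alpha}\le J/4$ images lie in $Q_k(G)$.

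The expected number of images in $Q_k(G)$ is thus at most $J/2$. This contradicts the definition of $X_k$. Consequently $X_k$ has a $24\eta$-net with fewer than $J$ points. The net can be chosen measurably: each $Q_k(G)$ is open, so $X_k$ is open by Fatou's lemma, and we may select greedily among its rational points.

*Step 3: decoding.* Draw $k$ uniformly from $\{0,\dots,m\}$. Return the net point $v$ minimizing $\|Av-Ax\|$, or zero if the net is empty. Except with probability $2Je^{-n/4}$, the matrix $A$ satisfies the inequalities in (13) for all differences between $x$ and net points. If also $x\in X_k$, then $\|\hat x-x\|\le4\cdot24\eta$.

The probability that $x\notin X_k$ is the left side of (16) divided by $m+1$. Inserting (14) and (15) completes the proof. ∎

## 6 Conclusion and Outlook

The number of examples needed to learn compressive sensing of sparse signals is proportional to the number of atoms, for arbitrary distributions of supports and coefficients. For orthogonal dictionaries, the thresholding networks of [3] attain the optimal rate up to a factor $\log^2(em/N)$. For arbitrary dictionaries, Theorem 5 determines the trade-off between examples and measurements up to an absolute constant.

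These results are statistical, and we do not claim an efficient training algorithm. The end-to-end bound requires the learned dictionary to be admissible, and the decoders of Section 5 are not thresholding networks. It remains to decide whether the logarithm in Theorem 2 can be removed, and whether a network with an overcomplete dictionary can attain the rate of Theorem 6.
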